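# How Loose Is the Brake? Exact Stopping-Time Tails of Standard Best Arm Identification Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed confidence algorithm for best arm identification draws a random number of samples. Balagopalan et al. (2025) built two algorithms for which this number has an exponential tail, and left open whether the standard algorithms have one. We show that they do not, and we determine their tails. Suppose that $k$ Gaussian arms lie above the highest pair of equal means, by a total margin of $D$. First, we prove that Top Two Thompson Sampling and its main variants run beyond time $t$ with probability $t^{-k}\exp(-D\sqrt{2\log t})$, up to a power of $\log t$. The same law, with a larger index, holds for TTUCB and LUCB1. Thus Top Two Thompson Sampling has a stopping time of infinite variance on a three-armed instance, and its high probability sample complexity there is $\delta^{-1+o(1)}$ rather than $O(\log(1/\delta))$. Second, we compute the tail index of LUCB1 for arbitrary sub-Gaussian rewards, and we show that Track-and-Stop has tail $\exp(-\Theta(\sqrt t))$, with an exact constant under C-tracking.

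## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and observes a noisy reward. In fixed confidence best arm identification, the learner chooses when to stop and must then name the best arm with error probability at most $\delta$. Most analyses bound the mean of the stopping time $\tau$, which says little about how often an experiment overruns.

Balagopalan et al. (2025) made the tail of $\tau$ the object of study. They showed that some classical algorithms may never stop, and they designed two algorithms, FC-DSH and BrakeBooster, whose tails are exponential. Both restart repeatedly, so one would like the same guarantee for the algorithms in common use.

Their comparison table leaves seven entries undecided: the exponential tail for LUCB, Track-and-Stop, Top Two algorithms and TTUCB, and the high probability sample complexity for the last three. Their simulations could not tell whether the tail of LUCB1 is polynomial, and led them to conjecture that the Top Two rule TS-TCI has a heavier one.

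We settle all seven entries in the negative and find how far each guarantee can be pushed. Our contributions are as follows.

- **An exact tail law for Top Two algorithms and LUCB1.** We give upper and lower bounds that agree up to a power of $\log t$. This precision identifies exactly which moments of $\tau$ are finite, including the critical one.
- **The true high probability sample complexity.** Except for LUCB1, our bounds are uniform in $\delta$. They show that the $(1-\delta)$-quantile of $\tau$ is at least polynomial in $1/\delta$ for Top Two algorithms, and is of order $\log^2(1/\delta)$ for Track-and-Stop.
- **The tail index of LUCB1 for all sub-Gaussian rewards.** The polynomial tail is already present for Bernoulli rewards, so it does not rely on unbounded outliers.

**Table 1.** Behavior on Gaussian instances with $k$ arms above the highest tie. The constant $\rho$ is set by the bonus of TTUCB.

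| Algorithm | $\mathbb P(\tau>t)$ | $\mathbb E[\tau^p]<\infty$ for | High probability sample complexity |
|---|---|---|---|
| TTTS, T3C, EB-RS, EB-TCI, TS-TCI | $t^{-k+o(1)}$ | exactly $p\le k$ | $\delta^{-1/k+o(1)}$ |
| TTUCB | $t^{-k\rho+o(1)}$ | exactly $p\le k\rho$ | $\delta^{-1/(k\rho)+o(1)}$ |
| LUCB1 | $t^{-4k+o(1)}$ | exactly $p\le 4k$ | $O(\log(1/\delta))$ (known) |
| EB-TC | $\ge(\log t)^{-7k}$ | no $p>0$ | $\ge\exp(\delta^{-1/(7k)})$ |
| Track-and-Stop | $e^{-\Theta(\sqrt t)}$ | all $p$ | $\Theta(\log^2(1/\delta))$ |
| FC-DSH (known) | $e^{-\Omega(t)}$ | all $p$ | $\tilde O(\log(1/\delta))$ |

## 2 Problem Definition and Preliminaries

There are $K\ge3$ arms with 1-sub-Gaussian rewards and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. A *Gaussian* instance has unit variances.

**Definition 2.1 (Tied instance).** An instance is *tied* if two arms share a mean. In that case, let $m$ be the largest shared mean, and put
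$$k=|\{a:\mu_a>m\}|\ge1,\qquad D=\sum_{a\le k}(\mu_a-m).$$

The instances simulated by Balagopalan et al. (2025), such as $(1,0.9,0.9)$ and $(1,0.6,0.6,0.6)$, are tied with $k=1$ and $m=\mu_K$.

**Definition 2.2 (Guarantees; Balagopalan et al., 2025).** An algorithm has a $(T_\delta,\kappa)$-*exponential stopping tail* if $\mathbb P(\tau\ge T)\le\exp(-T/(\kappa\,\mathrm{polylog}\,T))$ for all $T\ge T_\delta$. We measure its *high probability sample complexity* by $q(\delta)=\min\{t:\mathbb P(\tau>t)\le\delta\}$, where the algorithm is run with input $\delta$.

Every algorithm below pulls each arm once in the first $K$ rounds. At *step* $s\ge K$, it sees the counts $N_a(s)$ and empirical means $\hat\mu_a(s)$ of the first $s$ rounds, and either stops or plays another round. Let $\hat\imath_s$ be the empirical best arm, and define
$$W_s(i,j)=\frac{(\hat\mu_i(s)-\hat\mu_j(s))_+^2}{2\,(1/N_i(s)+1/N_j(s))}.$$

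**Stopping rule.** All algorithms except LUCB1 stop when $\min_{j\ne\hat\imath_s}W_s(\hat\imath_s,j)$ exceeds a threshold $\varphi(s,\delta)$. We assume only that, for some constant $c_1$,
$$3\log\log s<\varphi(s,\delta)\le c_1\log(s/\delta)\qquad(s\ge3).$$
The standard $\delta$-correct threshold of Kaufmann and Koolen (2021), as used by Jourdan and Degenne (2023), satisfies this.

**Top Two algorithms** (Jourdan et al., 2022). Each step selects two *candidates*, a leader $B_s$ and a challenger $C_s$. An independent coin chooses the leader with probability $\beta\in(0,1)$ and the challenger otherwise, and the chosen arm is pulled. A *Thompson draw* is the vector $\theta_a=\hat\mu_a(s)+\xi_a/\sqrt{N_a(s)}$, with independent standard normal $\xi_a$.

- The leader is $\hat\imath_s$ (EB), or the maximizer of a Thompson draw (TS).
- The challenger is the arm $j\ne B_s$ minimizing $W_s(B_s,j)$ (TC), or minimizing $W_s(B_s,j)+\log N_j(s)$ (TCI). Alternatively, it is the first maximizer different from $B_s$ in a sequence of fresh Thompson draws (RS).

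TS-RS is Top Two Thompson Sampling (TTTS; Russo, 2016), and TS-TC is T3C (Shang et al., 2020). We set $\rho=1$ for these rules and for EB-RS, EB-TCI and TS-TCI.

**TTUCB** (Jourdan and Degenne, 2023). The leader maximizes $U_a(s)=\hat\mu_a(s)+\sqrt{g(s)/N_a(s)}$, and the challenger is TC. Here $g$ is nondecreasing, $g(s)>3\log\log s$, and $g(s)=2\rho\log s+O(\log\log s)$ with $\rho>0$. Their two bonuses have $\rho=2.64$ and $\rho=1.44$ at the parameter values they use.

Tracking replaces the coin. We need only their guarantee that, over the first $L$ steps at which a given arm leads, the number of times it is pulled lies in $[\beta L-\frac12,\beta L+1]$.

**LUCB1** (Kalyanakrishnan et al., 2012). In the 1-sub-Gaussian scaling, it uses $g(s)=2\log(5Ks^4/(4\delta))$, so $\rho=4$. It takes $B_s=\hat\imath_s$ and lets $C_s$ maximize $U_j(s)$ over $j\neq B_s$. It stops if $U_{C_s}(s)<\hat\mu_{B_s}(s)-\sqrt{g(s)/N_{B_s}(s)}$, and otherwise pulls both arms. We let $\tau$ count its rounds. Counting samples instead changes none of our statements.

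**Track-and-Stop** (Garivier and Kaufmann, 2016). Let $w(s)$ be the vector of optimal Gaussian sampling proportions for $\hat\mu(s)$.

- *D-tracking* pulls a least sampled arm if some count is below $\sqrt s-K/2$. Otherwise it pulls a maximizer of $sw_a(s)-N_a(s)$.
- *C-tracking* takes an $\ell_\infty$-projection $p(s)$ of $w(s)$ onto the probability vectors with entries at least $\epsilon_s=\frac12(K^2+s)^{-1/2}$. It pulls a maximizer of $\sum_{r\le s}p_a(r)-N_a(s)$.

The constants $A$ and $c$, and all implied constants, may depend on the instance and on the parameters of the algorithm. They do not depend on $t$. Except for LUCB1, they do not depend on $\delta$. Proofs are in the appendix.

## 3 The Tail of Top Two Algorithms and LUCB1

**Theorem 3.1 (Exact tail).** *Consider TTTS, T3C, EB-RS, EB-TCI, TTUCB or LUCB1 on a tied Gaussian instance, and let*
$$\psi(t)=t^{-k\rho}\exp\big(-D\sqrt{2\rho\log t}\big).$$
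*There is a constant $A$ such that, for all $t\ge A\log(e/\delta)$,*
$$(\log t)^{-A}\,\psi(t)\ \le\ \mathbb P(\tau>t)\ \le\ (\log t)^{A}\,\psi(t).$$
*The lower bound needs only $t\ge A$, and the upper bound holds for all 1-sub-Gaussian rewards. For TS-TCI the same statement holds, with $D$ replaced by $\sum_{a\le k}(\mu_a-\mu_K)$ in the lower bound.*

The two bounds for TS-TCI therefore agree when $m=\mu_K$. On $(1,0.6,0.6,0.6)$, TS-TCI has tail index $1$ and LUCB1 has tail index $4$. This confirms the conjecture of Balagopalan et al. (2025) on TS-TCI and decides their question on LUCB1.

**Corollary 3.2 (Moments and quantiles).** *For these seven algorithms on a tied Gaussian instance, $\mathbb E[\tau^p]<\infty$ if and only if $p\le k\rho$. For all of them except LUCB1, $q(\delta)=\delta^{-1/(k\rho)+o(1)}$ as $\delta\to0$.*

In particular, on $(1,0.9,0.9)$ the stopping time of TTTS has infinite variance for every $\delta$, and $q(\delta)=\delta^{-1+o(1)}$.

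Here are the main ideas of the proof. For the lower bound, let the first reward of each of the $k$ best arms fall below roughly $m-\sqrt{2\rho\log t}$. This has probability about $\psi(t)$. The algorithm then ignores these arms until time $t$, while it tries in vain to separate the tied arms.

The upper bound shows that no other scenario is much more likely. A long run must contain a late step whose two candidates are both well sampled. The stopping rule then forces their true means to be equal. We deduce that each of the $k$ best arms has a large downward deviation in its own reward sequence, and these deviations are independent.

The remaining Top Two rule has no exploration mechanism, and its tail is far heavier.

**Proposition 3.3 (EB-TC).** *On a tied Gaussian instance, EB-TC satisfies $\mathbb P(\tau>t)\ge(\log t)^{-7k}$ for all $t\ge A$ and all $\delta$.*

Ties are the only obstruction to an exponential tail, but perturbing a tie does not restore a useful guarantee.

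**Proposition 3.4 (Distinct means).** *Consider any of the eight algorithms of this section.*

1. *If all means are distinct, then $\mathbb P(\tau>t)\le e^{-ct}$ for $t\ge A\log(e/\delta)$.*
2. *Let $\mu$ be a tied Gaussian instance, and let $\mu'$ be a Gaussian instance with $\|\mu'-\mu\|_\infty\le h$. The lower bounds above for $\mu$ also hold for $\mu'$, up to a constant factor independent of $h$, whenever $t\log t\le h^{-2}$.*

Let $h\to0$ in part 2. Even among instances with distinct means, $T_\delta$ and $\kappa$ cannot both be bounded in terms of $K$, $\delta$ and $H_1=\sum_{a\ge2}(\mu_1-\mu_a)^{-2}$, as they are for FC-DSH.

## 4 General Rewards and Forced Exploration

For Gaussian rewards, one extreme observation per arm is enough to cause a long run. For bounded rewards, a streak of logarithmically many poor observations has the same effect. Let $I_a(x)=\sup_z\{zx-\log\mathbb E e^{zX}\}$, where $X$ is a reward of arm $a$.

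**Theorem 4.1 (Tail index of LUCB1).** *On every tied 1-sub-Gaussian instance and for every $\delta$, LUCB1 satisfies*
$$\lim_{t\to\infty}\frac{-\log\mathbb P(\tau>t)}{\log t}=4\sum_{a\le k}\alpha_a,\qquad \alpha_a=\inf_{x<m}\frac{2I_a(x)}{(m-x)^2}\in[1,\infty].$$

The index is finite exactly when each arm $a\le k$ can return a reward below $m$. The original LUCB1 on Bernoulli rewards corresponds to multiplying the rewards by $2$. Its index is therefore
$$2\sum_{a\le k}\ \inf_{0\le x<m}\frac{\mathrm{kl}(x,\mu_a)}{(m-x)^2}.$$
Kalyanakrishnan et al. (2012) proved the bound $4\delta/t^2$. Our results show that the exponent $2$ can be raised to $4$, and no further, over sub-Gaussian instances.

Track-and-Stop gives every arm about $\sqrt t$ pulls, which makes a misleading streak more expensive.

**Theorem 4.2 (Track-and-Stop).** *On a tied Gaussian instance, let $V=\frac12\sum_{a\le k}(\mu_a-m)^2$. Both tracking rules satisfy, uniformly in $\delta$,*
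$$\mathbb P(\tau>t)\ge\exp\big(-(V+o(1))\sqrt t\big).$$
*For $t\ge A\log^2(e/\delta)$, both satisfy $\mathbb P(\tau>t)\le e^{-c\sqrt t}$, and C-tracking satisfies*
$$\mathbb P(\tau>t)\le\exp\big(-(V-o(1))\sqrt t\big).$$
*Consequently, $q(\delta)=\Theta(\log^2(1/\delta))$ for both rules.*

## 5 Related Work

The idea of trapping an algorithm between two tied suboptimal arms comes from the never-stopping examples of Balagopalan et al. (2025). Komiyama et al. (2022) used near ties to show that allocations optimal for fixed confidence can be poor for a fixed budget.

The asymptotic analyses of Top Two algorithms by Qin et al. (2017), Shang et al. (2020) and Jourdan et al. (2022) assume distinct means. Our Lemma A.1 is related to their arguments about under-sampled arms. Jourdan et al. (2022) also observed outlying runs of EB-TC and discussed its weakness at ties.

Jourdan and Degenne (2023) bounded the mean stopping time of TTUCB without assuming distinct means, using concentration events with polynomial failure probability. For Bernoulli EB-TCI, Nguyen and Dam (2026) obtained high probability bounds in which ties contribute a polynomial term. The analysis of Garivier and Kaufmann (2016) yields a stretched exponential upper bound for Track-and-Stop, with exponent $t^{1/8}$. We know of no earlier matching tail bounds for any of these algorithms.

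Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones when $q(\delta)=O(\log(1/\delta))$. Our results show that Top Two algorithms and Track-and-Stop fail this hypothesis.

In regret minimization, Audibert et al. (2009) found polynomial tails for UCB. Fan and Glynn (2021) showed that optimized algorithms have truncated Cauchy regret tails; see also Panda and Agrawal (2026). The principle that early underestimation of the better arms governs the tail is due to this line of work. The index in Theorem 4.1 parallels the sum of infimal divergence ratios of Fan and Glynn. In our setting the stopping rule ends the episode unless there is a tie, and the second-order term decides whether the critical moment is finite.

## 6 Conclusion

The exponential stopping tail of Balagopalan et al. (2025) does not extend to the standard algorithms, and we have identified what holds in its place. Several finer questions remain. First, we have only a lower bound for EB-TC. Second, we have not determined the constant for D-tracking, or the second-order constant for TS-TCI when some arm lies below the tie. Finally, our lower bounds for Top Two algorithms are for Gaussian rewards, and it would be interesting to find their indices for other exponential families.

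## References

- Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. *ICML*, 2025. arXiv:2411.01808.
- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*. Springer, 1998.
- Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Jourdan, M. and Degenne, R. Non-asymptotic analysis of a UCB-based Top Two algorithm. *NeurIPS*, 2023.
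- Jourdan, M., Degenne, R., Baudry, D., de Heide, R., and Kaufmann, E. Top Two algorithms revisited. *NeurIPS*, 2022.
- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.
- Kaufmann, E. and Koolen, W. M. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
- Komiyama, J., Tsuchiya, T., and Honda, J. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
- Nguyen, N. and Dam, T. Q. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
- Panda, S. and Agrawal, S. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
- Qin, C., Klabjan, D., and Russo, D. Improving the expected improvement algorithm. *NeurIPS*, 2017.
- Russo, D. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
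- Shang, X., de Heide, R., Kaufmann, E., Ménard, P., and Valko, M. Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*, 2020.

# Appendix

Throughout, $t$ is a large integer and $u=\log t$. Let $\gamma$ be the smallest nonzero difference between two means. Put $b=\min\{\beta,1-\beta\}$, with $b=1/2$ for LUCB1.

The $n$-th pull of arm $a$ returns $X_{a,n}$, and $Y_{a,n}$ is the average of $X_{a,1},\dots,X_{a,n}$. We let the sampling rule continue after $\tau$. An arm is *$M$-light* at step $s$ if $N_a(s)<M$. We drop the argument $s$ when it is clear.

Let $Q$ be the standard normal tail function. We use two standard bounds, valid for $x\ge0$:
$$\frac{e^{-x^2/2}}{3(1+x)}\le Q(x)\le e^{-x^2/2},\qquad \mathbb P\big(\exists n\ge M:\ \pm(Y_{a,n}-\mu_a)\ge x\big)\le e^{-Mx^2/2}.\tag{1}$$
The second is Ville's inequality for the exponential supermartingale.

Given the past, a Thompson draw has $\mathbb P(\theta_j>\theta_i)\ge Q(\sqrt{2W_s(i,j)})$, with equality if $\hat\mu_i\ge\hat\mu_j$. Hence, for any $i\ne j$, the TS leader and the RS challenger respectively satisfy
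$$\mathbb P(B_s=j\mid\text{past})\le e^{-W_s(i,j)},\qquad
\mathbb P(C_s=j\mid\text{past},B_s)\le\frac{e^{-W_s(i,j)}}{Q\big(\sqrt{2\min_{l\ne B_s}W_s(B_s,l)}\big)}.\tag{2}$$

For rules with a TS leader or an RS challenger, $\theta(s)$ denotes the first Thompson draw of step $s$, and $\xi_{a,s}$ denotes its noise. The maximizer of $\theta(s)$ is always a candidate.

## A Top Two Algorithms and LUCB1

### A.1 A long run contains a well-sampled tie

**Lemma A.1.** *Consider any of the eight algorithms of Section 3, on any instance, and let $M=b^2t/(8K)$. For $t\ge A\log(e/\delta)$, the following holds outside an event of probability $e^{-ct}$. If $\tau>t$, then at some step $s\in(t/2,t]$ both candidates have at least $M$ pulls, and their true means are equal.*

*Proof.* We first find a step in $(t/2,t]$ with no $M$-light candidate.

- For rules with a coin, Lemma D.1 shows that at most $2KM/b\le t/8$ steps have an $M$-light candidate, except with probability $e^{-KM/4}$.
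- For LUCB1, at most $KM$ steps have one, since both candidates are pulled.
- For TTUCB, the tracking guarantee shows that at most $K(M+1)/\beta\le bt/8+O(1)$ steps have an $M$-light leader. It also shows that the challenger is pulled in at least $bt/2-O(1)$ steps of $(t/2,t]$. At most $KM\le bt/8$ of these pull an $M$-light arm.

In every case such a step $s$ exists. Write $B$ and $C$ for its candidates.

By (1), outside probability $e^{-ct}$ we have $|Y_{a,n}-\mu_a|\le\gamma/8$ for all $a$ and $n\ge M$, and $|\xi_{a,r}|\le\gamma\sqrt M/8$ for all $a$ and $r\le t$. Also $\sqrt{g(t)/M}\le\gamma/8$. So for $B$ and $C$, each of $\hat\mu$, $\theta$ and $U$ is within $\gamma/4$ of the true mean. The leader maximizes one of these indices, which gives $\mu_B\ge\mu_C$.

Suppose that $\mu_B>\mu_C$. Then $\hat\mu_B-\hat\mu_C\ge3\gamma/4$, so LUCB1 would stop at step $s$. For the other algorithms, we obtain $W_s(B,C)\ge M\gamma^2/8$.

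At every step $r<\tau$ we have $\min_{l\ne B_r}W_r(B_r,l)\le\varphi(r,\delta)$, because this minimum is zero when $B_r\neq\hat\imath_r$. A TC or TCI challenger therefore has $W_s(B,C)\le\varphi(s,\delta)+\log s$. This is a contradiction when $t\ge A\log(e/\delta)$.

For an RS challenger, apply (2) with $i=B_r$. The probability that $W_r(B_r,C_r)\ge M\gamma^2/8$ at some step $r\le t$ with $r<\tau$ is at most
$$\frac{Kt\,e^{-M\gamma^2/8}}{Q\big(\sqrt{2c_1\log(t/\delta)}\big)}\le e^{-ct}.$$
We add this event to the exceptional one and decrease $c$. ∎

### A.2 Proof of the upper bound in Theorem 3.1

Put $\varepsilon=u^{-1/2}$, $L=u^3$ and $y=m+2\varepsilon$. Call an arm *settled* if it has at least $L$ pulls. Let $G$ be the event on which the implication of Lemma A.1 holds, together with those of the following conditions that apply to the algorithm:

1. $|Y_{a,n}-\mu_a|\le\varepsilon$ for all $a$ and all $n\ge L$.
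2. $|\xi_{a,s}|\le u$ for all $a$ and all $s\le t$.
3. For rules with a coin, at most $2KL/b$ steps have an unsettled candidate.
4. For each $a\le k$, at least $u^5/2$ steps $s\le t/2$ have $\xi_{a,s}\ge\sqrt{2(u-6\log u)}$.

By (1), the count in condition 4 is binomial with mean at least $u^5$. Lemmas A.1 and D.1, the bounds (1) and the Chernoff bound give $\mathbb P(G^c)\le e^{-u^2/4}$.

On $G$ and up to step $t$, the indices $\hat\mu$, $\theta$ and $U$ of a settled arm are within $2\varepsilon$ of its mean. They are thus at most $y$ for a settled arm $a>k$, and larger than $y$ for a settled arm $a\le k$.

Assume $G$ and $\tau>t$, and let $s^*$ be the step given by Lemma A.1. Its candidates $B$ and $C$ are settled and share a mean, which must be at most $m$. So their indices are at most $y$.

We claim that, for a deterministic $\lambda=\rho u-O(\log u)$, every arm $a\le k$ satisfies
$$E_a:\qquad Y_{a,n}\le y-\sqrt{2\lambda/n}\quad\text{for some }n\ge1.$$

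**Case 1: TTUCB and LUCB1.** The maximizer of $U(s^*)$ is a candidate, so $U_a(s^*)\le y$. Take $\lambda=g(\lfloor t/2\rfloor)/2$. Note also that $a$ is unsettled, so here $E_a$ holds with some $n<L$.

**Case 2: EB-TCI.** At step $s^*$ we have $\hat\mu_a\le\hat\mu_B\le y$, so $a$ is unsettled. By the choice of the challenger,
$$\tfrac12N_a(y-\hat\mu_a)^2+\log L\ \ge\ W_{s^*}(B,a)+\log N_a\ \ge\ \log N_C\ \ge\ \log M.$$
Take $\lambda=\log(M/L)$.

**Case 3: a TS leader or an RS challenger.** The maximizer of $\theta(s^*)$ is a candidate, so $\max_j\theta_j(s^*)\le y$. Hence no arm $a\le k$ is settled at step $s^*$, nor at any step $s\le t/2$.

If $\max_j\theta_j(s)>y$ at some $s\le t/2$, the maximizer is therefore an unsettled candidate. By condition 3, this happens at most $2KL/b=O(u^3)$ times.

Take $\lambda=u-6\log u$. If $E_a$ failed, then $\theta_a(s)>y$ at every step with $\xi_{a,s}\ge\sqrt{2\lambda}$. By condition 4 there are at least $u^5/2$ such steps, a contradiction. This proves the claim.

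Now let $d=\mu_a-y$, which is at least $\gamma/2$. A union bound gives
$$\mathbb P(E_a)\le\sum_{n\ge1}\exp\Big(-\tfrac12\big(\sqrt{2\lambda}+d\sqrt n\big)^2\Big)\le e^{-\lambda-d\sqrt{2\lambda}}\sum_{n\ge1}e^{-n\gamma^2/8}.$$
We have $d\sqrt{2\lambda}=(\mu_a-m)\sqrt{2\rho u}+O(1)$. The events $E_1,\dots,E_k$ depend on different reward sequences, so they are independent. Hence
$$\mathbb P(\tau>t)\le\prod_{a\le k}\mathbb P(E_a)+e^{-u^2/4}\le u^{O(1)}\psi(t).\qquad∎$$

### A.3 Proof of the lower bound in Theorem 3.1

Let $m'=\mu_K$ for TS-TCI and $m'=m$ otherwise. Put $\lambda=\rho u+A_0\log u$. Here $A_0\ge7$ is a constant, chosen for TTUCB and LUCB1 so that $g(t)<2\lambda$. Define
$$F=\big\{X_{a,1}\le m'-\sqrt{2\lambda}\ \text{ for all }a\le k\big\}.$$
By (1), $\mathbb P(F)$ is at least the claimed lower bound.

Let $H$ be the event of Lemma D.2 with $\zeta=\gamma/4$. It is independent of $F$, and its probability is a positive constant. We fix reward sequences in $F\cap H$ and show that $\tau>t$ with probability $1-o(1)$, uniformly in these sequences.

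Let $\sigma$ be the first step at which an arm $a\le k$ is a candidate. Up to step $\sigma$, these arms have one pull each and have the lowest empirical means. Hence $\hat\imath_s$ has true mean $m$.

**The algorithm does not stop up to step $\sigma$.** For each $i>k$, choose $j\in\{k+1,k+2\}$ with $j\neq i$. Since $\mu_i\le\mu_j$, Cauchy–Schwarz and the event $H$ give
$$W_s(i,j)\le\tfrac12\big(N_i(\hat\mu_i-\mu_i)^2+N_j(\hat\mu_j-\mu_j)^2\big)\le3\log\log s.\tag{3}$$
This is less than $\varphi(s,\delta)$. For LUCB1, the lower confidence bound of the leader is below $m$, while $U_{k+1}$ and $U_{k+2}$ exceed $m$. It therefore suffices to prove $\mathbb P(\sigma\le t)=o(1)$.

**Two bounds on the cost.** Let $s\le\min\{\sigma,t\}$ and $a\le k<i$. Since $N_a=1$,
$$W_s(i,a)\ge\tfrac14\big(\sqrt{2\lambda}-O(1)\big)^2\ge\rho u/3.\tag{4}$$
Put $d_0=m-\mu_K+\gamma$ and $c_0=\min\{1,1/(4d_0^2)\}$. If also $\mu_i\ge m'$ and $N_i\ge c_0u$, then $H$ gives $\hat\mu_i\ge m'-\sqrt{3\log u/(c_0u)}$. In that case,
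$$W_s(i,a)\ge\frac{\big(\sqrt{2\lambda}-O(\sqrt{\log u/u})\big)^2}{2\,(1+1/(c_0u))}\ge\lambda-\log u\ge\rho u+6\log u.\tag{5}$$

**TTUCB and LUCB1.** By (3) and (4), a TC challenger to a leader $i>k$ is never an arm $a\le k$. Moreover, $U_a<m<\min\{U_{k+1},U_{k+2}\}$ for $a\le k$. So such an arm is neither the leader of TTUCB nor a candidate of LUCB1. Thus $\sigma>t$ for both algorithms.

From now on $\rho=1$ and the rule uses a coin. Let $s_0=\lfloor t^{1/4}\rfloor$.

**Warm-up.** We claim that, except with probability $o(1)$, $\sigma>s_0$ implies the following at step $s_0$:

- (i) Some arm of mean $m$ has at least $c_0u$ pulls.
- (ii) If the challenger is TCI, every arm $i>k$ has at least $c_0u$ pulls.

For (i), each step pulls $\hat\imath_s$ with conditional probability at least $\beta2^{-K}$. Indeed, for a TS leader it suffices that the noise of $\hat\imath_s$ is positive, all other noises are negative, and the coin chooses the leader. So $\hat\imath_s$ is pulled at least $Ku$ times before step $s_0$, with probability $1-o(1)$. This gives (i).

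For (ii), suppose that $N_i(s_0)<c_0u$ for some $i>k$. At each earlier step, either $i$ is the leader or
$$\log N_{C_s}\le W_s(B_s,i)+\log N_i\le\tfrac12c_0u\,d_0^2+\log u<u/6.$$
Thus all $s_0-K$ earlier steps have a $t^{1/6}$-light candidate. By Lemma D.1, this has probability $o(1)$.

**TCI challengers.** If $B_s>k$, then by (3) the smallest penalized cost is at most $3\log u+\log s$.

For $s\le s_0$, this is less than the bound (4). For $s_0<s\le t$, the leader has $\mu_{B_s}\ge m'$ by our choice of $m'$, and it has $N_{B_s}\ge c_0u$ by (ii). The smallest penalized cost is then less than the bound (5). So no arm $a\le k$ is selected as a TCI challenger.

**TS leaders and RS challengers.** If $B_s>k$, then (3) shows that the denominator in (2) is at least $Q(\sqrt{6\log u})\ge u^{-4}$. Use (4) for $s\le s_0$. For $s>s_0$, use (5) with the arm supplied by (i). A union bound over the steps gives
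$$\mathbb P(\sigma\le t)\le o(1)+2k\,u^4\big(t^{1/4}\cdot t^{-1/3}+t\cdot t^{-1}u^{-6}\big)=o(1).\qquad∎$$

### A.4 Proofs of Corollary 3.2 and Propositions 3.3 and 3.4

*Corollary 3.2.* Substitute $t=e^u$ in $\mathbb E[\tau^p]=\int_0^\infty pt^{p-1}\mathbb P(\tau>t)\,dt$. The integrand becomes $\exp((p-k\rho)u-\Theta(\sqrt u))$, which is integrable exactly when $p\le k\rho$.

For the quantile, apply Theorem 3.1 at $t=\lceil\delta^{-1/(k\rho)\pm\zeta}\rceil$ for a small fixed $\zeta>0$. Both values exceed $A\log(e/\delta)$ when $\delta$ is small. ∎

*Proposition 3.3.* Repeat Section A.3 with
$$F=\{X_{a,1}\le m-\gamma-\sqrt{13\log u}\ \text{ for all }a\le k\}.$$
The leader has mean $m$, and $W_s(B_s,a)\ge\frac{13}4\log u$ for $a\le k$. By (3), $\sigma>t$ and the algorithm does not stop. Finally, $\mathbb P(F\cap H)=u^{-13k/2-o(1)}\ge u^{-7k}$. ∎

*Proposition 3.4.* Part 1 is immediate from Lemma A.1.

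For part 2, the event $E=\{\tau>t\}$ depends on at most $2t$ rewards and on the internal randomness. The likelihood ratio $\Lambda$ of $\mu$ to $\mu'$ on these rewards satisfies $\mathbb E_{\mu'}\Lambda^r\le e^{r(r-1)th^2}$ for $r>1$. Hölder's inequality with $r=1+u$ gives
$$\mathbb P_{\mu'}(E)\ge\mathbb P_\mu(E)^{1+1/u}\,e^{-(1+u)th^2}.$$
Since $\mathbb P_\mu(E)\ge t^{-O(1)}$ and $uth^2\le1$, the right side is at least a constant times $\mathbb P_\mu(E)$. ∎

## B Proof of Theorem 4.1

Sub-Gaussianity gives $I_a(x)\ge(\mu_a-x)^2/2$, so $\alpha_a\ge1$.

**Upper bound.** Use Case 1 of Section A.2, where $\lambda\sim4u$. Let $\alpha_a(y)=\inf_{x<y}2I_a(x)/(y-x)^2$. The Chernoff bound at $x=y-\sqrt{2\lambda/n}$ gives
$$\mathbb P(Y_{a,n}\le x)\le e^{-nI_a(x)}\le e^{-\lambda\alpha_a(y)}.$$
A union bound over $n<L$ and independence across arms yield
$$\mathbb P(\tau>t)\le L^k\exp\Big(-\lambda\sum_{a\le k}\alpha_a(y)\Big)+e^{-u^2/4}.$$

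It remains to check that $\liminf_{t\to\infty}\alpha_a(y)\ge\alpha_a$. For $x\le m-\sqrt\varepsilon$, the ratio defining $\alpha_a(y)$ is at least $\alpha_a/(1+2\sqrt\varepsilon)^2$. For $m-\sqrt\varepsilon<x<y$, it is at least $(\mu_a-y)^2/(\sqrt\varepsilon+2\varepsilon)^2$, which tends to infinity.

**Lower bound.** We may assume that all $\alpha_a$ are finite. Fix $x_a<m$ with $I_a(x_a)<\infty$, and put $n_a=\lfloor g(t)/(m-x_a)^2\rfloor+1$. Let $F$ be the event that $Y_{a,n}\le x_a$ for all $a\le k$ and $n\le n_a$.

Cramér's theorem states that $n^{-1}\log\mathbb P(Y_{a,n}\le x)\to-I_a(x)$ for $x\le\mu_a$ (Dembo and Zeitouni, 1998, Corollary 2.2.19). With Lemma D.3, it gives
$$\log\mathbb P(F)\ge-\Big(4\sum_{a\le k}\frac{2I_a(x_a)}{(m-x_a)^2}+o(1)\Big)u.$$

There are constants $A_1\ge|m|$ and $n_1$ such that the following conditions hold together with probability at least $1/2$:

- $|Y_{j,n}-\mu_j|<\sqrt{g(\max\{n,K\})/n}$ for all $j>k$ and all $n$.
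- $|Y_{j,n}|\le A_1$ for all $j>k$ and all $n$.
- $Y_{k+1,n}>\max_{a\le k}x_a$ for all $n\ge n_1$.

Indeed, a union bound shows that the first fails with probability less than $1/10$, and the other two follow from the strong law of large numbers. These conditions are independent of $F$. Assume them and $F$.

Consider the steps $s\le t$ at which $N_a\le n_a$ for all $a\le k$. Every lower confidence bound is then below $m$, while $U_{k+1}$ and $U_{k+2}$ exceed $m$. So LUCB1 does not stop.

An arm $a\le k$ with $N_a=n_a$ has $U_a<m$, so it is not the challenger. It can be the leader only while $N_{k+1}<n_1$. While $N_{k+1}<n_1$, either arm $k+1$ is the leader or
$$A_1+\sqrt{g(s)/N_{C_s}}\ge-A_1+\sqrt{g(s)/n_1}.$$
Once $g(s)\ge16A_1^2n_1$, this inequality forces $N_{C_s}\le4n_1$. Each such step thus pulls an arm that has at most $4n_1$ pulls. Hence $N_{k+1}\ge n_1$ after a bounded number of steps, before any $N_a$ can reach $n_a$.

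It follows that no arm $a\le k$ exceeds $n_a$ pulls by step $t$, and $\tau>t$. Optimizing over the $x_a$ completes the proof. ∎

## C Proof of Theorem 4.2

We use three facts from Garivier and Kaufmann (2016, Theorem 5 and Lemmas 7, 8 and 15).

- The optimal proportions satisfy $w_{\hat\imath}^2=\sum_{j\ne\hat\imath}w_j^2$, and $(\hat\mu_{\hat\imath}-\hat\mu_j)^2/(1/w_{\hat\imath}+1/w_j)$ is the same for all $j\ne\hat\imath$.
- Both tracking rules give $N_a(s)\ge\sqrt s-O(1)$.
- C-tracking gives $N_a(s)=\sum_{r<s}p_a(r)+O(1)$.

Call the two empirically best arms the *top pair*. Let $h(s)$ be the gap between their empirical means, and let $n(s)$ be the smaller of their counts.

By the first fact, the top pair has the two largest weights, and both are at least $\omega=K^{-3/2}$. The common value in that fact is at most $h(s)^2/4$. Since $w_a\le w_{\hat\imath}$, we obtain
$$w_a(s)\le\frac{h(s)^2}{2(\hat\mu_{\hat\imath}-\hat\mu_a)^2}\qquad(a\ne\hat\imath).\tag{6}$$

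Under C-tracking, Lemma D.4 shows that each arm of the top pair has $p_j(s)\ge\omega/2$ at all but boundedly many steps. With the third fact and $N_j\ge1$, this gives a constant $c_2>0$ such that
$$N_j\ge c_2\,i\quad\text{at the $i$-th step at which $j$ is in the top pair.}\tag{7}$$

**Lower bound.** Fix $\zeta\in(0,\gamma/8]$, and put $n_0=\lceil(1+\zeta)\sqrt t\rceil$. Let $F$ be the event that $Y_{a,n}\le m-2\zeta$ for all $a\le k$ and $n\le n_0$. Let $H$ be the event of Lemma D.2 with this $\zeta$. By Lemma D.3 and (1),
$$-\log\mathbb P(F\cap H)\le\frac{n_0}2\sum_{a\le k}(\mu_a-m+2\zeta)^2+O(u).$$

Assume $F\cap H$. We show by induction on $s\le t$ that $N_a(s)\le n_0$ for all $a\le k$. While this holds, both arms of the top pair have mean $m$, and (3) rules out stopping. Also $h(s)^2\le12\log u/n(s)$, so (6) gives
$$w_a(s)\le\frac{6\log u}{\zeta^2\,n(s)}\qquad(a\le k).\tag{8}$$

Under C-tracking, (7) implies $\sum_{r\le t}1/n(r)=O(u)$. Lemma D.4 and (8) then give
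$$N_a(s+1)\le\sum_{r\le s}\big(\epsilon_r+w_a(r)\big)+O(1)\le\sqrt t+O(u\log u)\le n_0.$$

Under D-tracking, suppose that an arm $a\le k$ is pulled at step $s$. If the pull is forced or $s\le t^{1/4}$, then $N_a(s)\le\sqrt t$.

Otherwise, $a$ maximizes $sw_j-N_j$. These quantities sum to zero, so $N_a\le sw_a$. Comparing $a$ with the top pair gives $n(s)\ge s(\omega-w_a)$. By (8) and $n(s)\ge\sqrt s-O(1)$, we have $w_a\le\omega/2$. Hence $n(s)\ge s\omega/2$, and (8) now gives $N_a(s)\le sw_a=O(\log u)$. In all cases $N_a(s+1)\le n_0$.

Thus $\tau>t$ on $F\cap H$. Letting $\zeta\to0$ proves the lower bound.

**Upper bounds.** At each step $s\in[t/2,t]$, all counts are at least $\sqrt t/3$. If $\tau>t$, then $h(s)^2\sqrt t/12\le\varphi(s,\delta)$. For $t\ge A\log^2(e/\delta)$, this implies $h(s)\le\gamma/2$.

Since $\mu_1-\mu_2\ge\gamma$, some empirical mean must then be in error by at least $\gamma/4$. By (1), this has probability at most $2Ke^{-\gamma^2\sqrt t/96}$, which proves the bound for both rules.

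Under C-tracking, (7) shows that only $O(t^{3/4})$ steps have $n(s)<t^{3/4}$. So some step $s\in[t-O(t^{3/4}),t]$ has $n(s)\ge t^{3/4}$. Fix $\zeta\in(0,\gamma/8]$. Outside probability $2Ke^{-\zeta^2t^{3/4}/2}$, both arms of the top pair at this step are estimated within $\zeta$.

Since $h(s)\le\gamma/2$, their true means are equal, and hence at most $m$. Every arm $a\le k$ therefore has $\hat\mu_a(s)\le m+\zeta$ and $N_a(s)\ge(1-\zeta)\sqrt t$. By (1) and independence, this has probability at most
$$\exp\Big(-\tfrac12(1-\zeta)\sqrt t\sum_{a\le k}(\mu_a-m-\zeta)^2\Big).$$
Let $\zeta\to0$.

Finally, applying the lower and upper bounds at small and large constant multiples of $\log^2(1/\delta)$ gives $q(\delta)=\Theta(\log^2(1/\delta))$. ∎

## D Utility Lemmas

**Lemma D.1.** *For a Top Two rule with a coin, at most $2KM/b$ steps have an $M$-light candidate, except with probability $e^{-KM/4}$. This also holds conditionally on the reward sequences.*

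*Proof.* Each such step pulls an $M$-light arm with conditional probability at least $b$, and there are at most $KM$ such pulls in total. So the probability of $n=\lceil2KM/b\rceil$ such steps is at most $\mathbb P(\mathrm{Bin}(n,b)\le KM)\le e^{-KM/4}$. ∎

**Lemma D.2.** *On a tied Gaussian instance, for every $\zeta>0$, the following event has positive probability:*
$$H=\Big\{|Y_{j,n}-\mu_j|\le\min\big\{\zeta,\sqrt{3\log\log(\max\{n,3\})/n}\big\}\ \text{ for all }j>k,\ n\ge1\Big\}.$$

*Proof.* By independence, it suffices to treat one arm. Let $S_n=n(Y_{j,n}-\mu_j)$, and let $f(n)$ be $n$ times the displayed bound. Then $f$ is positive and nondecreasing, and $f(n)=\sqrt{3n\log\log n}$ for large $n$.

By the law of the iterated logarithm, for large $n_1$ the event
$$\{|S_{n_1+n}-S_{n_1}|\le f(n_1+n)-1\text{ for all }n\ge1\}$$
has probability at least $1/2$. It is independent of the event $\{|S_n|\le\min\{1,f(1)\}\text{ for all }n\le n_1\}$, which has positive probability. Together they imply $|S_n|\le f(n)$ for all $n$. ∎

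**Lemma D.3 (Classical cycle lemma).** *For every $x$ and $n_0$,*
$$\mathbb P(Y_{a,n}\le x\text{ for all }n\le n_0)\ge\mathbb P(Y_{a,n_0}\le x)/n_0.$$

*Proof.* Suppose that $\sum_{i\le n_0}(X_{a,i}-x)\le0$. Rotate this sequence so that it starts just after its largest partial sum. All partial sums of the rotated sequence are nonpositive. The $n_0$ rotations have the same law, so a union bound finishes the proof. ∎

**Lemma D.4.** *Let $\epsilon\le1/K$, and let $p$ be an $\ell_\infty$-projection of a probability vector $w$ onto the probability vectors with entries at least $\epsilon$. Then $w_a-K\epsilon\le p_a\le w_a+\epsilon$ for all $a$.*

*Proof.* The vector $(1-K\epsilon)w+\epsilon\mathbf 1$ is feasible and lies within $K\epsilon$ of $w$. This gives the first inequality.

Suppose that the set $\{j:p_j>w_j+\epsilon\}$ is nonempty. Remove a small amount of mass from each of its members, and spread this mass over all of $\{j:p_j<w_j\}$. The result is feasible. Every coordinate that attained $\|p-w\|_\infty$ has moved closer to $w$, so the distance strictly decreases. This contradicts the choice of $p$. ∎
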